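\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\claim}[1]{\par\smallskip\noindent\underline{Claim #1:} }
\newcommand{\claimproof}[1]{\par\noindent\underline{Proof of claim #1:} }

\title{The Exact Speedup Curve for Cascading\\ Accurate Abstaining Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streeter's greedy algorithm builds a cascade of abstaining models whose average cost is within a factor of 4 of any competing cascade, provided that costs are admissible and the competitor's models remain accurate at every stage. This promises no saving over the reference model unless the optimal speedup exceeds 4. Under the same hypotheses, we determine the best polynomial-time guarantee at every value of the optimal speedup. If the reference model costs 1 and a competitor answers every example at average cost $s$, then the greedy cascade costs at most
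\[
g(s)=\min_{0\le\varphi<\pi/2}\left\{4s\sin^2\varphi+e^{-2\varphi\tan\varphi}\right\},
\]
and for all fixed $s,\epsilon>0$ it is NP-hard to guarantee $g(s)-\epsilon$. In particular, when a 2x speedup exists it is NP-hard to save any fixed fraction of the cost, while part of any larger speedup is always recovered. Both bounds come from a stronger statement: unless $\mathrm{P}=\mathrm{NP}$, the greedy guarantee is optimal for every fixed finite, rational distribution of the competitor's per-example cost. We also obtain the exact curve when the algorithm may leave a given fraction of the examples unanswered.
\end{abstract}

\section{Introduction}

A cascade saves computation by letting cheap models answer the examples they are sure about and passing the rest to an expensive reference model. Running the reference model on everything is always an option, so a cascade is judged by its speedup over that baseline.

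Streeter \cite{streeter} gave a greedy algorithm for building cascades. He proved that, under conditions recalled in \S\ref{sec:greedy}, it is a 4-approximation, and that a ratio of $4-\epsilon$ is NP-hard to achieve. These results appear to close the question, but they say little about speedups of the size seen in practice. His ImageNet experiments report savings of up to 2x in multiplications and up to 6x in memory I/O. If the best cascade is three times faster than the reference model, then the reference model is itself a 3-approximation, and neither result tells us whether an efficient algorithm can save anything.

In this work, we determine how much of the optimal speedup can be found in polynomial time. The reference model has cost 1 throughout. Our upper bounds hold under Streeter's conditions. The matching lower bounds hold even when no model is ever wrong and no computation is shared.
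\begin{enumerate}
\item \emph{The greedy algorithm is optimal for every profile.} The profile of a cascade records the fraction of examples still unanswered after each amount of computation. We bound the greedy cost by an explicit functional of the competitor's profile (Theorem~\ref{thm:upper}). For every fixed rational step profile, improving this bound by any constant is NP-hard (Theorem~\ref{thm:hard}).
\item \emph{The speedup curve has a closed form.} Maximizing over profiles of average cost $s$ gives the function $g(s)$ in the abstract (Theorem~\ref{thm:curve}). It equals 1 exactly when $s\ge1/2$. Optimal speedups of 2, 4 and 6 yield guaranteed speedups of 1, about 1.41 and about 1.96. The factor 4 is the limit of $g(s)/s$ as $s\to0$.
\item \emph{The same curve gives the value of skipping examples.} If the algorithm may leave a fraction $e^{-2\varphi\tan\varphi}$ unanswered in expectation while the competitor answers everything, the optimal ratio is $4\sin^2\varphi$. If both may skip the same fixed positive fraction, the optimal ratio is instead $(1+o(1))\ln(1/s)$ as $s\to0$ (Theorem~\ref{thm:equal}).
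\end{enumerate}
We also show that some condition on the competitor's models is necessary. Without one, a speedup of any constant size can be hidden completely (Theorem~\ref{thm:coupled}).

\section{Cascades and their profiles}\label{sec:profiles}

We use the model of \cite{streeter}. Let $R$ be a validation set of $n$ labeled examples. An \emph{abstaining model} $m$ returns a prediction or $\bot$, and $\A(m,R')$ is the subset of $R'\subseteq R$ on which it returns a prediction. Evaluating $m$ after a sequence $S$ of models costs $c(m,S)$, where $0\le c(m,S)\le c(m,\emptyset)$. Costs are \emph{linear} if $c(m,S)$ does not depend on $S$. The \emph{reference model} $m^*$ never abstains, and $c(m^*,\emptyset)=1$.

A \emph{cascade} $S=m_{1:L}$ evaluates its models in order until one answers. Let $R_i$ be the set of examples on which $m_1,\dots,m_{i-1}$ all abstain, and put $u_i=|R_i|/n$ and $c_i=c(m_i,m_{1:i-1})$. We write
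\[
\cost(S)=\sum_{i=1}^L u_ic_i,\qquad \miss(S)=u_{L+1},\qquad c_\Sigma(S)=\sum_{i=1}^Lc_i .
\]
The cascade is \emph{complete} if $\miss(S)=0$, and its \emph{speedup} is then $1/\cost(S)$. A \emph{randomized cascade} is a finite mixture of cascades, for which $\cost$ and $\miss$ denote expectations.

\begin{definition}
A \emph{profile} is a nonincreasing function $p:[0,\infty)\to[0,1]$. For a cascade $S$, the profile $p_S(t)$ is the fraction of examples left unanswered by the longest prefix $S_0$ of $S$ with $c_\Sigma(S_0)\le t$.
\end{definition}

We have $\cost(S)=\int_0^{c_\Sigma(S)}p_S(t)\,dt$. For a complete cascade this is the whole area under the profile.

\begin{definition}
For a profile $p$, a number $y>0$ and a slack $\delta\in[0,1)$, let
\[
N_p(y)=\inf_{0\le t<y}\frac{p(t)}{1-t/y},\qquad
H_\delta(p)=\int_0^1\bigl(N_p(y)-\delta\bigr)_+\,dy ,
\]
where $x_+=\max\{x,0\}$.
\end{definition}

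Thus $N_p(y)$ is the height of the tallest right triangle with base $[0,y]$ and apex above the origin that fits under $p$. That is, for $w\ge0$,
\begin{equation}\label{eq:triangle}
w\le N_p(y)\iff p(t)\ge w(1-t/y)\ \text{ for all }t\ge0 .
\end{equation}
Both $N_p$ and $H_\delta(p)$ are monotone in $p$. The function $N_p$ is nonincreasing and at most 1, so
\begin{equation}\label{eq:mu}
H_\delta(p)=\max_{0\le\mu\le1}\left\{\int_0^\mu N_p(y)\,dy-\mu\delta\right\}.
\end{equation}

\section{The best possible guarantee}

We show in \S\ref{sec:greedy} that the greedy algorithm achieves cost $H_\delta(p)$, and in \S\ref{sec:sets} and \S\ref{sec:hard} that doing better is NP-hard. The worst profile of a given cost is found in \S\ref{sec:curve}. Stronger competitors are treated in \S\ref{sec:accuracy} and policy trees in \S\ref{sec:adaptive}.

\subsection{The greedy algorithm}\label{sec:greedy}

At iteration $i$, the \emph{price} of a model $m$ is
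\[
c(m,m_{1:i-1})\cdot\frac{|R_i|}{|\A(m,R_i)|},
\]
or $\infty$ if $m$ answers no example of $R_i$. The algorithm of \cite{streeter} obtains models from a generator, discards those that violate the accuracy constraint on $\A(m,R_i)$, and appends a remaining model of least price. It repeats until every example is answered.

\begin{definition}
A set $M$ of models is \emph{eligible} for a run of the greedy algorithm if two conditions hold:
\begin{enumerate}
\item At every iteration, no model in $M\cup\{m^*\}$ has a lower price than the chosen model.
\item The cost function is \emph{admissible} for $M$: for each sequence $S_0$ of models in $M$, there is a set $M_0\subseteq M$ with $\sum_{m\in M_0}c(m,\emptyset)\le c_\Sigma(S_0)$ whose members together answer every example that $S_0$ answers.
\end{enumerate}
\end{definition}

The first condition holds if these models are generated and accurate at every iteration. This is assumed of $M$ in \cite[Theorem 1]{streeter}, along with admissibility, and of $m^*$ in that paper's definition of a satisfiable constraint. Linear costs are always admissible.

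Given $\delta\in[0,1)$, let $\ell$ be the first stage of the greedy cascade with $u_{\ell+1}\le\delta$. The randomized cascade $G_\delta$ runs stages $1,\dots,\ell-1$, runs stage $\ell$ with probability $(u_\ell-\delta)/(u_\ell-u_{\ell+1})$, and stops. Then $\miss(G_\delta)=\delta$, and $G_0$ is the unmodified greedy cascade.

\begin{theorem}\label{thm:upper}
For every cascade $S$ of models from an eligible set, and every $\delta\in[0,1)$,
\[
\cost(G_\delta)\le H_\delta(p_S).
\]
\end{theorem}
\begin{proof}
Write $p=p_S$. Let $R_i,u_i,c_i$ refer to the greedy cascade, and let $y_i=u_ic_i/(u_i-u_{i+1})$ be the price of its $i$th stage. The price of $m^*$ is at most 1, so $y_i\le1$.

\claim{1} If $y_i>0$, then $u_i\le N_p(y_i)$.
\claimproof{1} Every eligible model $m$ satisfies $|\A(m,R_i)|/n\le u_i\,c(m,\emptyset)/y_i$. Fix $t\ge0$, and let $S_0$ be the longest prefix of $S$ with $c_\Sigma(S_0)\le t$. Summing over the set $M_0$ given by admissibility,
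\begin{equation}\label{eq:rate}
\frac{|\{x\in R_i: S_0\text{ answers }x\}|}{n}\le\frac{u_it}{y_i}.
\end{equation}
The left side is at least $u_i-p(t)$, and the claim follows from \eqref{eq:triangle}.

\claim{2} $\cost(G_\delta)\le H_\delta(p)$.
\claimproof{2} Put $d_i=(u_i-\delta)_+-(u_{i+1}-\delta)_+\ge0$. Stage $i$ contributes exactly $y_id_i$ to $\cost(G_\delta)$, so
\[
\cost(G_\delta)=\int_0^1\sum_{i:\,y_i>y}d_i\;dy .
\]
Suppose the sum is nonempty for some $y>0$, and let $j$ be its first index. The sum is at most $\sum_{i\ge j}d_i=(u_j-\delta)_+$, and $u_j\le N_p(y_j)\le N_p(y)$ by claim 1.
\end{proof}

\subsection{A hard set system}\label{sec:sets}

The lower bounds use the following lemma. It is essentially due to Feige \cite{feige} and was used for min-sum set cover in \cite{flt}. We include a proof of the form we need.

\begin{lemma}\label{lem:sets}
For every $\eta\in(0,1)$, a 3SAT formula can be mapped in polynomial time to a set $\Omega$, a family $\mathcal F$ of subsets of $\Omega$, and an integer $k\ge1$ such that:
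\begin{enumerate}
\item If the formula is satisfiable, some $k$ sets of $\mathcal F$ cover $\Omega$.
\item Otherwise, for every $j\ge0$, any $j$ sets of $\mathcal F$ leave at least a fraction $e^{-j/k}-\eta$ of $\Omega$ uncovered.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the hardness of Label Cover \cite{almss,raz,feige}. For every $\gamma>0$ there are finite alphabets $\Sigma,\Gamma$ and a polynomial-time reduction from 3SAT that outputs a biregular bipartite graph $(X,X',E)$ with maps $\pi_e:\Sigma\to\Gamma$. A labeling $\sigma$ satisfies $e=(x,x')$ if $\pi_e(\sigma(x))=\sigma(x')$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than a fraction $\gamma$.

Fix an integer $D\ge2$. Let $\Omega$ consist of the tuples $(x',e_1,\dots,e_D,\xi)$, where $x'\in X'$, each $e_i=(x_i,x')$ is an edge at $x'$, and $\xi:\Gamma\to\{1,\dots,D\}$. For $x\in X$ and $a\in\Sigma$, the set $F_{x,a}$ contains the tuples for which $x_i=x$ and $\xi(\pi_{e_i}(a))=i$ for some $i$. Let $k=|X|$. If $\sigma$ satisfies all edges, the sets $F_{x,\sigma(x)}$ cover every tuple, as we see by taking $i=\xi(\sigma(x'))$.

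Now let the formula be unsatisfiable, and choose $j=\theta k$ sets. We may assume $\theta\le\ln(1/\eta)$. Let $\Lambda(x)$ be the set of labels $a$ for which $F_{x,a}$ is chosen. In a uniformly random tuple each $x_i$ is uniform on $X$, so $\mathbb E|\Lambda(x_i)|\le\theta$. Put $B_i=\pi_{e_i}(\Lambda(x_i))$. When the $B_i$ are pairwise disjoint, the tuple is uncovered with probability $(1-1/D)^{\sum_i|B_i|}$ over $\xi$. By Jensen's inequality, the uncovered fraction is at least
\[
(1-1/D)^{D\theta}-\Pr[\text{two of the $B_i$ intersect}].
\]

Fix $K\ge1$. The probability that some $|\Lambda(x_i)|$ exceeds $K$ is at most $D\theta/K$. Let $\nu$ be the probability that $|\Lambda(x_1)|,|\Lambda(x_2)|\le K$ and $B_1\cap B_2\ne\emptyset$. Label each $x$ uniformly from $\Lambda(x)$. Independently, label each $x'$ by choosing a uniform edge $e=(x,x')$ and applying $\pi_e$ to a fresh uniform element of $\Lambda(x)$. Use arbitrary labels when a list is empty. This satisfies at least a fraction $\nu/K^2$ of the edges in expectation, so $\nu\le K^2\gamma$. The uncovered fraction is therefore at least
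\[
(1-1/D)^{D\theta}-D\theta/K-D^2K^2\gamma .
\]
Choosing first $D$, then $K$, then $\gamma$ makes this at least $e^{-\theta}-\eta$ for all $\theta\le\ln(1/\eta)$.
\end{proof}

\subsection{Hardness for every profile}\label{sec:hard}

Call a pool of models containing $m^*$ \emph{simple} if costs are linear, all models other than $m^*$ have the same cost, and no model ever returns a wrong prediction. When the greedy algorithm is run on a simple pool, with the constraint that it match the accuracy of $m^*$, the entire pool is eligible.

A \emph{step profile} with rational step $h>0$ and length $Jh$ is a profile that takes rational values, has $p(0)=1$, and is constant on each interval $[jh,(j+1)h)$ and on $[Jh,\infty)$. Every cascade whose stages have positive rational costs has such a profile.

\begin{theorem}\label{thm:hard}
Fix a step profile $p$ of length $T$ and $\epsilon\in(0,1)$. Given a simple pool, it is NP-hard to distinguish between the following cases.
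\begin{itemize}
\item[] \emph{Yes:} Some cascade $S$ has $p_S\le p$ and $c_\Sigma(S)=T$.
\item[] \emph{No:} For every $\delta\in[0,1)$, every randomized cascade $S$ with $\miss(S)\le\delta$ has $\cost(S)\ge H_\delta(p)-\epsilon$.
\end{itemize}
\end{theorem}

A given cascade can be evaluated in polynomial time. Hence, unless $\mathrm P=\mathrm{NP}$, there is no step profile on which an efficient algorithm improves the bound of Theorem~\ref{thm:upper} by a constant.

\begin{proof}
Let $T=Jh$, and let $\check p:[0,T]\to[0,1]$ be the lower convex envelope of the points $(jh,p(jh))$, $0\le j\le J$. Define
\[
w_0=p(T),\qquad w_j=\check p((j-1)h)-\check p(jh)\quad(1\le j\le J).
\]
These numbers are rational and sum to 1, and $w_1\ge\dots\ge w_J\ge0$. It follows that for every $r\ge0$,
\begin{equation}\label{eq:conj}
w_0+\sum_{j=1}^J\min\{w_j,rh\}=\min_{0\le j\le J}\{\check p(jh)+rjh\}=\inf_{t\ge0}\{p(t)+rt\}.
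\end{equation}

Put $\rho=\epsilon/3$ and apply Lemma~\ref{lem:sets} with $\eta=\rho^2$. Let $q$ be a common denominator of the $w_j$. The validation set has blocks $0,\dots,J$, where block $j$ consists of $qw_j$ copies of $\Omega$. For each $j\ge1$ and $F\in\mathcal F$ there is a model of cost $h/k$. It correctly answers all copies in block $j$ of the elements of $F$, and abstains elsewhere. The reference model is correct on every example.

If the formula is satisfiable, run the $k$ models of a cover in block 1, then in block 2, and so on. After cost $jh$ the unanswered fraction is $\check p(jh)\le p(jh)$, which gives the Yes case.

Now suppose the formula is unsatisfiable, and fix $\mu\in(0,1]$. We use a potential function. For $v\in[0,\infty)^J$, let
\[
U(v)=w_0+\sum_{j=1}^Jv_j,\qquad V_v(r)=w_0+\sum_{j=1}^J\min\{v_j,rh\},\qquad
\Phi(v)=\frac12\int_0^\infty\min\Bigl\{\mu,\frac{V_v(r)}r\Bigr\}^2dr .
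\]
Replacing $V_v(r)$ by its upper bound $U(v)$ and integrating gives
\begin{equation}\label{eq:end}
\Phi(v)\le\mu U(v).
\end{equation}

\claim{1} For $w=(w_1,\dots,w_J)$ we have $\Phi(w)=\int_0^\mu N_p(y)\,dy$.
\claimproof{1} By \eqref{eq:conj} and \eqref{eq:triangle}, $V_w(r)\ge ry$ holds exactly when $ry\le N_p(y)$. Therefore
\[
\Phi(w)=\int_0^\infty\!\!\int_0^\mu y\,\mathbf 1[V_w(r)\ge ry]\,dy\,dr=\int_0^\mu y\cdot\frac{N_p(y)}{y}\,dy .
\]

\claim{2} If $v'$ is obtained from $v$ by multiplying one coordinate $v_j$ by $e^{-1/k}$, then $\Phi(v)-\Phi(v')\le U(v)\,h/k$.
\claimproof{2} We may assume $v_j>0$. For $a\ge b\ge0$ we have $\frac12\min\{\mu,a\}^2-\frac12\min\{\mu,b\}^2\le a(a-b)$. Also $V_v(r)-V_{v'}(r)=\int_{v'_j}^{v_j}\mathbf 1[x<rh]\,dx$. Hence
\[
\Phi(v)-\Phi(v')\le U(v)\int_0^\infty\frac{V_v(r)-V_{v'}(r)}{r^2}\,dr
=U(v)\int_{v'_j}^{v_j}\frac hx\,dx=U(v)\,\frac hk .
\]

\claim{3} Every cascade $S=m_{1:L}$ satisfies $\cost(S)+\mu\miss(S)\ge\Phi(w)-\epsilon$.
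\claimproof{3} Let $\ell$ be the first index such that $\ell=L+1$, or $m_\ell=m^*$, or $u_\ell<\rho$. For $i\le\ell$, let $n_{ij}$ count the models of block $j$ among $m_{1:i-1}$, and put $v^i_j=w_je^{-n_{ij}/k}$. Applying Lemma~\ref{lem:sets} in each block gives $U(v^i)\le u_i+\rho^2$. For $i<\ell$ this is at most $(1+\rho)u_i$. Summing claim 2 over $i<\ell$ and using \eqref{eq:end} for $v^\ell$,
\[
\Phi(w)\le(1+\rho)\sum_{i<\ell}u_ic_i+\mu u_\ell+\rho^2 .
\]
In the three cases defining $\ell$, the term $\mu u_\ell$ is at most $\mu\miss(S)$, $u_\ell c_\ell$, and $\rho$, respectively. So
\[
\Phi(w)\le(1+\rho)\bigl(\cost(S)+\mu\miss(S)\bigr)+2\rho .
\]
Since $\Phi(w)\le1$ and $\epsilon=3\rho$, the claim follows.

\smallskip
Claim 3 extends to randomized cascades by taking expectations. If $\miss(S)\le\delta$, claims 1 and 3 give $\cost(S)\ge\int_0^\mu N_p-\mu\delta-\epsilon$ for every $\mu\in(0,1]$, and this is trivial for $\mu=0$. The No case follows from \eqref{eq:mu}.
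\end{proof}

For the greedy algorithm itself, tightness needs no complexity assumption. In the construction above, take $\Omega=\{1,\dots,k\}^{\{0,\dots,d\}}$ with the covering sets $\{\omega:\omega_0=i\}$, $1\le i\le k$, and the decoy sets $\{\omega:\omega_l=1\}$, $1\le l\le d$. Choose $k$ so that $(1-1/k)^j\ge e^{-j/k}-\eta$ for all $j$, and let $d\ge k\ln(1/\eta)$. While only decoys have been used in a block, every unused model of that block answers a fraction $1/k$ of its remaining examples. If ties favor decoys, the greedy algorithm therefore exhausts a block's decoys before using its covering sets. Its prefixes then obey part 2 of Lemma~\ref{lem:sets}, which is all that claim 3 requires.

\subsection{The speedup curve}\label{sec:curve}

For $\varphi\in[0,\pi/2]$, let
\[
\lambda(\varphi)=4\sin^2\varphi,\qquad\beta(\varphi)=e^{-2\varphi\tan\varphi},
\]
with $\beta(\pi/2)=0$. The function $\beta$ is continuous and decreases strictly from 1 to 0. Define
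\[
g_\delta(s)=\min_{0\le\varphi\le\pi/2}\bigl\{\lambda(\varphi)\,s+(\beta(\varphi)-\delta)_+\bigr\},\qquad g=g_0 .
\]
The next lemma identifies $g_\delta(s)$ as the value of the worst profile of area $s$.

\begin{lemma}\label{lem:extremal}
Let $s>0$ and $\delta\in[0,1)$. Every profile with $\int_0^\infty p\le s$ satisfies $H_\delta(p)\le g_\delta(s)$. There are step profiles with $\int_0^\infty p\le s$ for which $H_\delta(p)$ is arbitrarily close to $g_\delta(s)$.
\end{lemma}
\begin{proof}
Fix $\varphi\in[0,\pi/2)$ and write $\lambda=\lambda(\varphi)$, $\beta=\beta(\varphi)$. For $z\in[0,1]$ define
\[
Q(z)=1-\lambda z(1-z),\qquad
Y(z)=\exp\left(-\int_z^1\frac{\lambda(1-x)}{Q(x)}\,dx\right),\qquad \tau(z)=zY(z).
\]
Here $Q(z)=\cos^2\varphi+\lambda(z-\frac12)^2$ is positive and symmetric about $\frac12$, so
\[
\int_0^1\frac{\lambda(1-x)}{Q(x)}\,dx=\frac\lambda2\int_0^1\frac{dx}{Q(x)}=2\varphi\tan\varphi .
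\]
Thus $Y$ is nondecreasing, with $Y(0)=\beta$ and $Y(1)=1$. Differentiating gives
\begin{equation}\label{eq:ode}
\tau'=Y/Q,\qquad Y'=\lambda(1-z)\,\tau' .
\end{equation}
In particular, $\tau$ is an increasing bijection of $[0,1]$.

\claim{1} For every profile $p$ and $\mu\in(0,1]$, we have $\int_0^\mu N_p\le\mu\beta+\lambda\int_0^\mu p$.
\claimproof{1} On $(0,\mu\beta]$ use $N_p\le1$. On the rest of the range substitute $y=\mu Y(z)$, and take $t=\mu\tau(z)$ in the definition of $N_p(y)$. By \eqref{eq:ode},
\[
\int_{\mu\beta}^\mu N_p(y)\,dy\le\int_0^1\frac{p(\mu\tau(z))}{1-z}\,\mu Y'(z)\,dz
=\lambda\int_0^1p(\mu\tau(z))\,\mu\tau'(z)\,dz=\lambda\int_0^\mu p .
\]

By \eqref{eq:mu}, a profile of area at most $s$ therefore has $H_\delta(p)\le\lambda s+(\beta-\delta)_+$. The case $\varphi=\pi/2$ follows by continuity. This proves the first statement.

For the second, put $W(z)=Y(1-z)$, so that $W(0)=1$ and $W'=-\lambda zW/Q$. Define
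\[
p_\varphi(\tau(z))=(1-z)W(z)\quad(0\le z\le1),\qquad p_\varphi(t)=0\quad(t>1),
\]
and let $s_\varphi=\int_0^1p_\varphi$.

\claim{2} $p_\varphi$ is a profile, and $\int_0^1N_{p_\varphi}\ge\beta+\lambda s_\varphi$.
\claimproof{2} The derivative of $(1-z)W$ is $-W/Q$, so the slope of $p_\varphi$ at $\tau(z)$ is $-W(z)/Y(z)$. This is negative and nondecreasing in $z$. Hence $p_\varphi$ is a convex profile with $p_\varphi(0)=1$. Its tangent at $\tau(z)$ is the line
\[
t\mapsto W(z)\bigl(1-t/Y(z)\bigr),
\]
so $N_{p_\varphi}(Y(z))\ge W(z)$ by \eqref{eq:triangle}. Taking $z=0$ shows that $N_{p_\varphi}=1$ on $(0,\beta]$. Therefore
\[
\int_0^1N_{p_\varphi}\ge\beta+\int_0^1WY'\,dz=\beta+\lambda\int_0^1(1-z)W\tau'\,dz=\beta+\lambda s_\varphi .
\]

\claim{3} $s_\varphi$ is continuous in $\varphi$, with $s_0=\frac12$ and $s_\varphi\to0$ as $\varphi\to\pi/2$.
\claimproof{3} The logarithmic derivative of $WY$ is $\lambda(1-2z)/Q=-Q'/Q$, so $WY=\beta/Q$. Hence
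\[
s_\varphi=\int_0^1\frac{(1-z)WY}{Q}\,dz=\frac\beta2\int_0^1\frac{dz}{Q^2}\le\frac{\beta}{2\cos^4\varphi},
\]
which gives all three assertions.

\smallskip
For $\mu\in(0,1]$, the profile $p(t)=p_\varphi(t/\mu)$ has area $\mu s_\varphi$ and $N_p(y)=N_{p_\varphi}(y/\mu)$. By claim 2 and \eqref{eq:mu},
\[
H_\delta(p)\ge\mu(\lambda s_\varphi+\beta-\delta).
\]
Let $\psi\in(0,\pi/2]$ solve $\beta(\psi)=\delta$, and put $s_{\pi/2}=0$. We choose $\varphi$ and $\mu$ as follows.
\begin{itemize}
\item If $s\ge\frac12$, take $\varphi=0$ and $\mu=1$. Then $H_\delta(p)\ge1-\delta$.
\item If $s_\psi<s<\frac12$, take $\mu=1$ and use claim 3 to find $\varphi\in(0,\psi)$ with $s_\varphi=s$. Then $H_\delta(p)\ge\lambda s+(\beta-\delta)_+$.
\item Otherwise $s\le s_\psi$, so $\psi<\pi/2$. Take $\varphi=\psi$ and $\mu=s/s_\psi$. Then $H_\delta(p)\ge\lambda(\psi)s$.
\end{itemize}
In each case $p$ has area at most $s$, and the lower bound is one of the terms in the minimum defining $g_\delta(s)$. So $H_\delta(p)=g_\delta(s)$.

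It remains to pass to a step profile. For $\theta\in(0,1)$, the profile $p(t/\theta)$ has area at most $\theta s$, and its $H_\delta$ value is at least $\theta H_\delta(p)$. On each interval $[j/J,(j+1)/J)$, replace it by its value at the left endpoint, rounded up to a multiple of $1/J$. This does not decrease $H_\delta$ and adds at most $2/J$ to the area. Take $\theta$ close to 1 and then $J$ large.
\end{proof}

\begin{theorem}\label{thm:curve}
Fix $s>0$ and $\delta\in[0,1)$.
\begin{enumerate}
\item If a complete cascade of models from an eligible set has cost at most $s$, then $\cost(G_\delta)\le g_\delta(s)$.
\item For every $\epsilon>0$, it is NP-hard to distinguish simple pools that have a complete cascade of cost at most $s$ from those in which every randomized cascade with $\miss\le\delta$ costs at least $g_\delta(s)-\epsilon$.
\item $g_\delta(s)=1-\delta$ if $s\ge\frac12$, and $g_\delta(s)<1-\delta$ if $s<\frac12$.
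\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 combines Theorem~\ref{thm:upper} with Lemma~\ref{lem:extremal}. For part 2, apply Theorem~\ref{thm:hard} to the step profiles of Lemma~\ref{lem:extremal}. These have area at most $s$ and are eventually zero, so the Yes cascade is complete and costs at most $s$.

For part 3, the choice $\varphi=0$ gives $g_\delta(s)\le1-\delta$, and the first case in the proof of Lemma~\ref{lem:extremal} gives equality when $s\ge\frac12$. For small $\varphi$ we have
\[
\lambda(\varphi)s+(\beta(\varphi)-\delta)_+=1-\delta-(2-4s)\varphi^2+O(\varphi^4),
\]
which gives strict inequality when $s<\frac12$.
\end{proof}

The value $1-\delta$ is the cost of running the reference model on a random $1-\delta$ fraction of the examples. So at every slack, an efficient algorithm can be sure of beating this baseline by a constant exactly when the promised speedup exceeds 2, assuming $\mathrm P\ne\mathrm{NP}$.

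Since $\beta(\varphi)=o(\cos^2\varphi)$ as $\varphi\to\pi/2$, we have $g(s)<4s$ for all $s>0$. Now let $\beta(\psi)=\delta$. Then $g_\delta(s)\le\lambda(\psi)s$. Moreover $g_\delta(s)/s\to\lambda(\psi)$ as $s\to0$, because for any $\psi'<\psi$ the terms with $\varphi\le\psi'$ stay bounded away from zero. The optimal approximation ratio against complete cascades is therefore exactly $4\sin^2\psi$.

\subsection{Accuracy constraints}\label{sec:accuracy}

In Theorem~\ref{thm:curve} the competitor is complete and uses eligible models. We now remove each restriction in turn.

First let the competitor have the same slack as the algorithm. In a simple pool, with unanswered examples counted as errors, this is the relative accuracy constraint of \cite{streeter} with $\alpha=1-\delta$. Such partial covering problems are known to contain set cover \cite{gnr}. The profile theorems give the sharp dependence on $s$.

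\begin{theorem}\label{thm:equal}
Fix a rational $\delta\in(0,1)$.
\begin{enumerate}
\item If a deterministic cascade of models from an eligible set has $\miss\le\delta$ and cost at most $s\le1/e$, then $\cost(G_\delta)\le s\,(4+\ln(1/s))$.
\item For every $\epsilon\in(0,1)$ and every sufficiently small fixed $s>0$, it is NP-hard to distinguish simple pools that have such a cascade from those in which every randomized cascade with $\miss\le\delta$ costs at least $(1-\epsilon)\,s\ln(1/s)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, let $p$ be the competitor's profile and $T$ the first time at which $p(T)\le\delta$. Then $\delta T\le\int_0^Tp\le s$. For $y\le2T$ use $N_p(y)\le2p(y/2)$, which contributes at most $4s$ to $H_\delta(p)$. For $y>2T$ use $N_p(y)-\delta\le\delta T/(y-T)$. This range contributes nothing unless $0<T<\frac12$, in which case it contributes at most
\[
\delta T\ln\frac1T\le\delta T\ln\frac1{\delta T}\le s\ln\frac1s .
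\]
Now apply Theorem~\ref{thm:upper}.

For part 2, take a rational $a\in(0,1)$ with $\delta(1+a)\le1$, and let $s<a\delta$. Choose a rational $T$ with $s/(1+3a)\le\delta T\le s/(1+2a)$, and a step $h\le a\delta T$ that divides $T$. Let $p$ equal 1 on $[0,h)$, $\delta(1+a)$ on $[h,T)$, and $\delta$ on $[T,\infty)$. The Yes cascade of Theorem~\ref{thm:hard} has $\miss\le\delta$ and costs at most $\int_0^Tp\le(1+2a)\delta T\le s$. For $y\ge T/a$, considering $t<T$ and $t\ge T$ separately gives $N_p(y)\ge\delta(1+T/y)$. Hence
\[
H_\delta(p)\ge\delta T\ln\frac aT\ge\frac{s}{1+3a}\ln\frac{a\delta}{s}.
\]
For small $a$ and then small $s$, this is at least $(1-\epsilon/2)\,s\ln(1/s)$. Apply Theorem~\ref{thm:hard} with additive error $(\epsilon/2)\,s\ln(1/s)$.
\end{proof}

Next let the competitor use a model that becomes accurate only after earlier stages have removed its mistakes. One such model rules out any guaranteed saving.

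\begin{theorem}\label{thm:coupled}
Fix $s,\epsilon\in(0,1)$. Consider pools with linear costs in which only one model, different from $m^*$, is ever wrong. It is NP-hard to distinguish pools in which some complete, error-free cascade costs at most $s$ from those in which every such cascade costs at least $1-\epsilon$.
\end{theorem}
\begin{proof}
We may assume $s$ is rational. Apply Lemma~\ref{lem:sets} with $\eta<e^{-2/s}$. The examples are $\Omega$ and a disjoint set $B$ that makes up at least a fraction $1-\epsilon$ of the total. Each $F\in\mathcal F$ gives a model of cost $s/(2k)$ that answers exactly $F$, correctly. A further model $b$ costs $s/2$, is correct on $B$, and is wrong on $\Omega$.

If the formula is satisfiable, a cover followed by $b$ makes no errors and costs at most $s$. Otherwise, consider a complete, error-free cascade. The examples of $B$ are answered by $m^*$ or by $b$. In the second case, earlier stages must cover $\Omega$, which takes more than $2k/s$ sets. Either way, each example of $B$ incurs cost at least 1.
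\end{proof}

\subsection{Adaptive policies}\label{sec:adaptive}

The adaptive variant in \cite{streeter} splits the unanswered examples after each stage, using some feature of the model's output, and continues greedily on each part. If eligibility holds at every node, the resulting tree also costs at most $H_0(p_S)$ for every cascade $S$ of eligible models.

To see this, fix $y>0$ and consider the nodes of price greater than $y$ that have no such ancestor. Their example sets are disjoint. If these sets form a fraction $w$ of $R$, summing \eqref{eq:rate} over the nodes gives $w-p_S(t)\le wt/y$ for all $t$. So at most a fraction $w\le N_{p_S}(y)$ of the examples is answered at a price above $y$, and integrating over $y\in(0,1]$ proves the bound.

The lower bounds apply to policy trees as well. The models in our constructions output only $\bot$ when they abstain, so a tree has nothing to branch on.

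\section{Numerical values}

Table~\ref{tab:values} evaluates Theorem~\ref{thm:curve} at $\delta=0$ and compares it with the bound $\min\{1,4s\}$ obtained from \cite{streeter} and the reference model. The two differ most at moderate speedups. For optimal speedups between 2 and 4, the earlier bound promises no saving, although the greedy algorithm always finds one.

\begin{table}[h]
\centering
\caption{The best polynomial-time guarantee, assuming $\mathrm P\ne\mathrm{NP}$. Entries are rounded.}
\label{tab:values}
\begin{tabular}{ccccc}
\toprule
Optimal speedup $1/s$ & $\min\{1,4s\}$ & $g(s)$ & Guaranteed speedup & Ratio $g(s)/s$\\
\midrule
2 & 1 & 1 & 1 & 2\\
3 & 1 & 0.860 & 1.16 & 2.58\\
4 & 1 & 0.707 & 1.41 & 2.83\\
6 & 0.667 & 0.511 & 1.96 & 3.07\\
10 & 0.400 & 0.326 & 3.06 & 3.26\\
100 & 0.0400 & 0.0365 & 27.4 & 3.65\\
\bottomrule
\end{tabular}
\end{table}

A small slack changes the worst-case ratio considerably. Against a complete competitor, the ratio falls from 4 to 3 at $\delta=e^{-2\pi/\sqrt3}\approx2.7\%$. It falls to 2 at $\delta=e^{-\pi/2}\approx20.8\%$, and to 1 at $\delta=e^{-\pi/(3\sqrt3)}\approx54.6\%$.

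\section{Related work}

The cascade model, the greedy algorithm and the notion of admissibility are due to Streeter \cite{streeter}, and inequality \eqref{eq:rate} is a form of his Lemma 1. Recent work on language-model cascades also rests on min-sum set cover and its factor of 4 \cite{shankar}.

That factor is implicit in the work of Bar-Noy et al.\ \cite{barnoy}. Feige, Lov\'asz and Tetali \cite{flt} proved it tight, and Munagala et al.\ \cite{munagala} extended it to sets with costs. Happach, Hellerstein and Lidbetter \cite{hhl} give a general framework for such bounds, and Sheng, Xu and Zhang \cite{sheng} recently obtained the factor 4 for generalized min-sum set cover.

We take two ideas from \cite{flt}: charging each example a price, and building hard instances from weighted copies of Feige's set system. The usual analysis amounts to choosing $t=y/2$ in the definition of $N_p$. The closest result to Theorems~\ref{thm:upper} and~\ref{thm:hard} is that of Bansal, Batra, Farhadi and Tetali \cite{bbft}, who show that the greedy algorithm has the optimal ratio for every $\ell_p$ norm of the cover times. These results give one worst-case ratio per objective. To our knowledge, optimality for each profile and the curve $g_\delta$ are new. The constant 4 is also the constant in Hardy's inequality $\int(V/r)^2\le4\int(V')^2$ \cite{hardy}. Our potential $\Phi$ is a truncated form of its left side, although the proofs do not use the inequality.

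A costly fallback appears in the work of Chawla et al.\ \cite{chawla} on Pandora's box, as an intermediate problem in a reduction. Gupta, Nagarajan and Ravi \cite{gnr} study partial min-sum covering. They give a constant-factor bicriteria algorithm and a reduction from set cover in which a heavy element waits for all others to be covered. The constructions in \S\ref{sec:accuracy} use the same device. Szyfelbein and Dereniowski \cite{szyfelbein} give bicriteria bounds under precedence constraints. The aim of determining an entire approximability curve follows work such as that of O'Donnell and Wu \cite{ow} on Max-Cut.

\section{Conclusions}

Under the hypotheses of the factor-4 theorem, we determined the best polynomial-time guarantee for cascade construction at every optimal speedup and every slack, assuming $\mathrm P\ne\mathrm{NP}$. The existing greedy algorithm attains it, with one coin flip at the last stage when examples may be skipped. Its guarantee becomes nontrivial as soon as the optimal speedup exceeds 2.

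These are worst-case statements about the validation set, and our hard pools contain models whose cost tends to zero relative to the reference model. It remains open how the curve changes for pools with more structure, such as those in which each example is answered by only a few of the cheap models.

\end{document}
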